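# Marginal Likelihood and Computational Uncertainty in Gaussian Processes: Optimal Subquadratic Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes are trained and compared through their marginal likelihood, which is too expensive to compute exactly on large datasets. Iterative approximations read all $n^2$ entries of the kernel matrix, and inducing point approximations are biased. We determine, up to logarithmic factors, how many evaluations of a black-box kernel are needed to compute the log marginal likelihood to a given additive error. For every kernel and all labels, we construct an unbiased estimator with prescribed variance whose cost adapts to the unknown spectrum. Suppose the eigenvalues beyond the $r$th sum to at most $nr^{-\beta}$. We prove that (i) for $\beta\ge1/2$, constant error costs $n^{1+2/(2\beta+1)}$ evaluations for Gaussian labels and $n^{1+3/(2\beta+2)}$ for arbitrary bounded labels, (ii) both exponents are optimal, and subquadratic cost is possible exactly when $\beta>1/2$, and (iii) in that regime, error bounds that never fail are polynomially more expensive. The upper bounds extend to hyperparameter gradients.

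## 1 Introduction

A Gaussian process (GP) is only as good as its kernel, and kernels are chosen by their marginal likelihood, or *evidence*. Since models are compared through differences of the log evidence, the relevant notion of accuracy is additive. An error of a few nats can reverse a Bayes factor, however large the dataset.

Wenger et al. [1] showed that for a fixed kernel, the error caused by limited computation can be reported as *computational uncertainty*. Their IterGP posterior carries a worst-case error bound and costs quadratic time. A later paper [2] adds model selection through a variational lower bound, but does not quantify the distance of that bound from the evidence. This leaves a basic question: *how much computation does it take to know the evidence, with an error bar that is valid for the data at hand?*

We answer this question for algorithms that access the kernel by evaluating it. The answer is not the cost of any of the usual approaches (Table 1). At $\beta=1$, for example, both iterative and variational methods need order $n^2$ evaluations. The optimal cost is $n^{5/3}$ for Gaussian labels and $n^{7/4}$ for arbitrary bounded labels.

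The answer also shows which *kind* of computational uncertainty is affordable. A guarantee that holds with certainty, as in [1], costs polynomially more than a guarantee on the variance of a randomized estimate.

**Table 1.** *Kernel evaluations for constant additive error when the spectral tail sums decay as $nr^{-\beta}$.* Entries are capped at $n^2$, and logarithms are omitted.

| Method | Guarantee | Evaluations | Subquadratic |
|---|---|---|---|
| Variational bound [3, 4] | small expected gap for labels from the model | $n^{1+1/\beta}$ | $\beta>1$ |
| Iterative methods [5–10] | all labels | $n^2$ | never |
| Any bound that never fails (Theorem 2) | all labels | at least $n^{1+2/(\beta+1)}$ | only if $\beta>1$ |
| This work, cost on Gaussian labels | unbiased, all labels | $n^{1+2/(2\beta+1)}$, optimal | $\beta>1/2$ |
| This work, cost on bounded labels | unbiased, all labels | $n^{1+3/(2\beta+2)}$, optimal | $\beta>1/2$ |

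**Contribution.** We give an unbiased estimator of the log evidence with variance at most $\varepsilon^2$ on every input (Theorem 1). It is built from a new estimator of quadratic forms, which alternates low-rank approximation with discarding half of the data (Proposition 2). We bound its cost by the spectrum (Corollary 1), extend it to gradients (Corollary 2), and prove matching lower bounds for all adaptive randomized algorithms (Theorem 2).

## 2 Computation-Aware Estimation of the Evidence

Consider a GP prior with mean $\mu$ and kernel $k$, observed at $n\ge2$ inputs with noise variance $\sigma^2>0$. After centering the labels and dividing by $\sigma$, we may take $\mu=0$ and $\sigma=1$.

**The Evidence.** Let $K$ be the kernel matrix, $\hat K=K+I$, and $y\in\mathbb R^n$ the labels. The representer weights are $v=\hat K^{-1}y$, and the log evidence is
$$L=\log\mathcal N(y;0,\hat K)=-\tfrac12y^\top\hat K^{-1}y-\tfrac12\log\det\hat K-\tfrac n2\log2\pi .$$
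An algorithm receives $y$ and a tolerance $\varepsilon\in(0,1]$. It may evaluate entries of $K$ adaptively, and it uses exact real arithmetic. The notation $\tilde O$ hides powers of $\log((n+\operatorname{tr}K+\|y\|^2)/\varepsilon)$. For a positive semidefinite matrix $A$ with eigenvalues in decreasing order, we write $T_A(r)=\sum_{j>r}\lambda_j(A)$.

**Correcting a Low-Rank Approximation.** To *pivot* a nonzero positive semidefinite matrix $R$ is to draw $i$ with probability $R_{ii}/\operatorname{tr}R$ and replace $R$ by $R-Re_ie_i^\top R/R_{ii}$. This is one step of randomly pivoted Cholesky [11], and it reads one column. Pivots of the zero matrix are skipped.

Pivoting $K$ repeatedly gives $\hat K=B+R$, where $B=FF^\top+I$ is cheap to invert and $0\preceq R\preceq K$. With $u=B^{-1}y$, a first-order expansion gives
$$L\approx\log\mathcal N(y;0,B)+\tfrac12u^\top Ru-\tfrac12\,\mathbb E\,z^\top Rz,\qquad z\sim\mathcal N(0,B^{-1}).\tag{1}$$
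It remains to estimate two quadratic forms without reading all of $R$.

**Deflating and Halving.** We first write $x^\top Rx$, for $x\ne0$, as the sum of the entries of a matrix. Replace index $j$ by $c_j=1+\lfloor nx_j^2/\|x\|^2\rfloor$ copies. Let $E$ have one column $(x_j/c_j)e_j$ for each copy, and set $\operatorname{spread}(R,x)=E^\top RE$. This matrix has at most $2n$ rows, and
$$E\mathbf 1=x,\qquad EE^\top\preceq(\|x\|^2/n)\,I.\tag{2}$$
Its diagonal is cheap to sum. To estimate the off-diagonal sum $\operatorname{off}(M)=\mathbf 1^\top M\mathbf 1-\operatorname{tr}M$, we remove a low-rank part and sum that part exactly. We then keep each index with probability $1/2$, rescale, and repeat.

Rescaling increases the variance of later steps. But columns have become half as expensive, so the next step can afford twice as many pivots. The two effects balance when the tail sums decay as $r^{-1/2}$.

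**Algorithm 1.** *One run of the evidence estimator.* The constants are
$$\Lambda=\lceil\log_22n\rceil,\quad J=\lceil\log_2(2+\|y\|^2\operatorname{tr}K/\varepsilon)\rceil,\quad\gamma=\frac1{200\Lambda(J+2)},\quad\eta=\gamma^2\varepsilon .$$

```
procedure Deflate(R, q)                    ▷ arguments are passed by value
    while tr R > θ(q): pivot R; q ← q + 1
    pivot R a further q⌈log₂ q⌉ times
    return R, q                            ▷ removed part is kept in factored form

procedure QuadForm(R, x, q)                ▷ returns 0 if x = 0
    M ← spread(R, x);  â ← tr M
    repeat Λ times
        (M′, q) ← Deflate(M, q);  â ← â + off(M − M′)
        S ← keep each remaining index independently with probability 1/2
        M ← 4 M′[S, S]
    return â + off(M)

procedure Evidence(K, y, ε)
    for i = 0, …, J
        ā ← 2^i ε                          ▷ guessed bound on uᵀRu
        define θ(q) = min{ η√q, η²q/ā }
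        (R, q) ← Deflate(K, 1);  B ← K + I − R;  u ← B⁻¹y
        â ← QuadForm(R, u, q)
        if â ≤ ā: break
    z ∼ N(0, B⁻¹);  b̂ ← QuadForm(R, z, q)
    return log N(y; 0, B) + (â − b̂)/2
```

Residual matrices are never formed. Each entry is obtained from one kernel evaluation and the stored factors. The draw is $z=B^{-1}(Fg+g')$ for independent standard normal vectors $g,g'$.

### 2.1 Connection to Other Approximations of the Evidence

**Inducing Point Methods.** The deterministic training conditional [12] keeps only the first term of (1). If the labels come from exactly the model being scored, the other two terms cancel on average to leading order. Model selection cannot rely on this, since most candidates did not generate the data.

The variational bound [3] equals $\log\mathcal N(y;0,B)-\frac12\operatorname{tr}R$. For labels from the model and $m$ inducing points chosen independently of them, its expected gap is at least $T_K(m)/2$ [4]. This gives the first row of Table 1.

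**IterGP.** The first step of IterGP with action $u$ evaluates $u^\top\hat Ku$, and hence $u^\top Ru$, at quadratic cost. The law of $z$ approximates IterGP's prior $\mathcal N(0,\hat K^{-1})$ over the representer weights. The correction in (1) thus compares the estimated weights with a draw from that prior.

### 2.2 The Cost of the Evidence

Call a positive function $\tau$ on $\{1,2,\dots\}$ an *envelope* of $K$ if $T_K(r)\le\tau(r)$ and $\sqrt r\,\tau(r)$ is nonincreasing. Every kernel matrix has one. Three quantities, each capped at $n$, govern our results:
$$m_1=\min\{m:\tau(m)\le\varepsilon\sqrt m\},\quad m_2=\min\Big\{m:\tau(m)\le\frac{\varepsilon m}{\sqrt n}\Big\},\quad m_3=\min\Big\{m:\tau(m)\le\frac{\varepsilon m}{n}\Big\}.\tag{3}$$
The optimal cost is $nm_1$ for Gaussian labels and $nm_2$ for bounded labels. Bounds that never fail cost at least order $nm_3$. Substituting $\tau(r)=nr^{-\beta}$ gives Table 1.

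For a Matérn($\nu$) kernel and arbitrary inputs in a bounded subset of $\mathbb R^d$, interpolation on a grid gives $T_K(r)=O(nr^{-2\nu/d})$ [13, Sec. 5]. The number of evaluations is therefore subquadratic as soon as $\nu>d/4$.

### 2.3 Related Work

Iterative estimators of the evidence and its gradient [5–7] can be made nearly or exactly unbiased [8–10], but they multiply by the full kernel matrix. Randomized truncation has also been applied to random features [9], and unbiased minibatch methods exist for finite-dimensional feature spaces [14]. Stopped Cholesky decompositions [15] target relative error. To our knowledge, no subquadratic unbiased estimator with a prescribed additive error was known for general kernels, and neither was a matching lower bound. Methods that exploit low-dimensional geometry [16] lie outside our black-box model and can be faster.

Several ingredients are borrowed:

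- Deflating before sampling is the idea of Hutch++ [17] and of [6], both in the matrix-vector model.
- Backurs et al. [18] estimate kernel sums from principal submatrices, and Musco and Musco [19] use recursive halving to select landmarks.
- Our recursion is a multilevel Monte Carlo scheme [20], and we remove bias as Rhee and Glynn do [21].
- Lemma S1 is a variant of known column sampling bounds [11, 22].
- Random block matrices underlie the lower bounds for kernel learning in [23, 24]. We hide signs inside the blocks.

## 3 Theoretical Analysis

We establish two things:

(a) *the estimator is valid on every input*, at a cost set by the spectrum (Theorem 1, Corollary 1), and

(b) *no algorithm is cheaper* by more than logarithmic factors (Theorem 2).

### 3.1 Estimation of the First-Order Correction

**Proposition 1** (Second-Order Remainder). *If $\hat K=B+R$ with $B\succeq I$ and $R\succeq0$, and $u=B^{-1}y$, then*
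$$-\tfrac12\|Ru\|^2\le L-\Big(\log\mathcal N(y;0,B)+\tfrac12u^\top Ru-\tfrac12\operatorname{tr}(B^{-1}R)\Big)\le\tfrac14\|R\|_F^2 .$$

*Proof.* We have $\hat K^{-1}=B^{-1}-B^{-1}RB^{-1}+B^{-1}R\hat K^{-1}RB^{-1}$ and $0\preceq\hat K^{-1}\preceq I$. The quadratic part of $L$ therefore contributes a remainder in $[-\frac12\|Ru\|^2,0]$. For $G=B^{-1/2}RB^{-1/2}$,
$$0\le\operatorname{tr}G-\log\det(I+G)\le\tfrac12\|G\|_F^2\le\tfrac12\|R\|_F^2,$$
so the determinant contributes a remainder in $[0,\frac14\|R\|_F^2]$. ∎

Write $w(q)=\theta(q)/q=\min\{\eta/\sqrt q,\ \eta^2/\bar a\}$.

**Proposition 2** (Quadratic Forms). *For every $R\succeq0$, $x\in\mathbb R^n$ and integer $q\ge1$, the output $\hat a$ of* QuadForm$(R,x,q)$ *satisfies*
$$\mathbb E\hat a=x^\top Rx,\qquad\operatorname{Var}\hat a\le16\Lambda^2\big(w(q)\,x^\top Rx+\eta^2\big).$$

*Proof.* See Section S1.2. ∎

The only unknown in this variance bound is the quantity being estimated. This lets Algorithm 1 check its own accuracy.

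### 3.2 Unbiased Evidence with Prescribed Computational Uncertainty

The labels affect the cost through
$$\chi^2=1+\|v\|^2/n,\qquad h(\lambda)=v^\top K(K+\lambda I)^{-1}v .$$
Since $v=y-Kv$, the first quantity measures the training residual. The second is a label-dependent effective dimension.

**Theorem 1** (Unbiased Estimation of the Log Evidence). *There is an algorithm whose output satisfies, for every $K\succeq0$, $y\in\mathbb R^n$ and $\varepsilon\in(0,1]$,*
$$\boxed{\ \mathbb E\hat L=L,\qquad\operatorname{Var}\hat L\le\varepsilon^2.\ }$$
*Let $\tau$ be any envelope of $K$, and let $m$ be any positive integer such that*
$$\lambda\sqrt{m+h(\lambda)}\le\varepsilon,\qquad\text{where }\lambda=\chi^2\tau(m)/m.\tag{4}$$
*Then in expectation the algorithm uses $\tilde O(nm)$ kernel evaluations and $\tilde O((nm)^{3/2})$ operations. If $r^{3/2}\tau(r)$ is nonincreasing, it uses $\tilde O(nm^2)$ operations. The algorithm is not given $\tau$ or $m$.*

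*Proof.* See Sections S1.3 and S1.4. ∎

The expectation and variance are over the algorithm's own randomness. Assumptions about the labels are needed only to simplify the cost.

**Corollary 1** (Cost in Terms of the Spectrum). *Fix a constant $\kappa\ge1$. The cost bounds of Theorem 1 hold*

*(a) with $m=m_1$, on average over $y\sim\mathcal N(0,\Sigma)$, for any $\Sigma\preceq\kappa\hat K$;*

*(b) with $m=m_2$, for every $y$ with $\|y\|^2\le\kappa n$.*

*Proof.* See Section S1.5. ∎

Part (a) allows misspecification, such as a Matérn model whose lengthscale, output scale and noise level are wrong by constant factors.

**Corollary 2** (Gradients). *Suppose the derivative of $\hat K$ in a hyperparameter is $K'+\varsigma I$, where $-K\preceq K'\preceq K$ and $|\varsigma|\le1$. Count an entry of $K'$ as one evaluation. Then the derivative of $L$ has an estimator that is unbiased with variance at most $\varepsilon^2$ for every $y$, and that satisfies the cost bounds of Corollary 1.*

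*Proof.* See Section S1.5. ∎

Up to a constant rescaling, the hypothesis holds for the logarithms of the output scale, the noise level and the Matérn lengthscale. In the last case, the derivative of the log spectral density lies in $[-2\nu,d]$.

The evidence itself follows from the standard Poisson estimator [25]. Take a pilot value $L_0$, a count $N\sim\operatorname{Poisson}(1)$, and independent copies $\hat L_i$. Then $\hat p=e^{L_0}\prod_{i=1}^N(1+\hat L_i-L_0)$ satisfies, given $L_0$,
$$\mathbb E\hat p=e^L,\qquad\mathbb E\hat p^2\le e^{2L}\exp\big((L-L_0)^2+\varepsilon^2\big).$$
It can be negative, so it should be used with importance sampling or sign-corrected MCMC over hyperparameters [25].

### 3.3 Optimality

**Theorem 2** (Lower Bounds). *There are absolute constants $c>0$ and $m_0$ with the following property. Let $\tau$ be positive and nonincreasing, let $\varepsilon\in(0,1]$, and suppose the relevant $m_i$ in (3) is at least $m_0$. For every adaptive randomized algorithm and each statement below, there is a matrix $K\succeq0$ with $T_K\le\tau$ for which the statement holds.*

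*(a) For $y\sim\mathcal N(0,\hat K)$, with probability at least $c$, the algorithm misses $L$ by more than $\varepsilon$ or uses more than $cnm_1$ evaluations.*

*(b) For $y=\mathbf 1$, the same holds with $cnm_2$ evaluations.*

*(c) Suppose the algorithm is almost surely within $\varepsilon$ of $L$ on every input with $T_K\le\tau$. Then for $y\sim\mathcal N(0,\hat K)$, it uses more than $cnm_3$ evaluations with probability at least $c$.*

*Proof.* See Section S2. ∎

The average of $\lceil2/c\rceil$ independent unbiased estimates of variance $\varepsilon^2$ misses by more than $\varepsilon$ with probability at most $c/2$. Both evaluation counts in Corollary 1 are therefore optimal up to logarithms, for every envelope. For $\tau(r)=nr^{-\beta}$ with $\beta\le1/2$, we have $m_1=m_2=n$, so quadratic cost is unavoidable.

For comparison, a constant-factor spectral approximation of $\hat K$ needs only $\tilde O(n^{1+1/(\beta+1)})$ evaluations [19]. Scoring a kernel is thus polynomially harder than approximating it for prediction.

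## 4 Conclusion

The log evidence of a GP can be estimated without bias, and with a prescribed variance on every dataset, from a number of kernel evaluations that is optimal up to logarithms. The transition to quadratic cost occurs at $\beta=1/2$. Requiring a bound that never fails keeps the cost quadratic up to $\beta=1$.

These results are theoretical. We ran no experiments, and the constants in Algorithm 1 were chosen for the proofs. Optimality concerns kernel evaluations and not arithmetic operations. It remains open whether a nonnegative unbiased estimator of $e^L$ exists at the same cost.

## References

[1] J. Wenger, G. Pleiss, M. Pförtner, P. Hennig, J. P. Cunningham. Posterior and computational uncertainty in Gaussian processes. *NeurIPS*, 2022.

[2] J. Wenger, K. Wu, P. Hennig, J. R. Gardner, G. Pleiss, J. P. Cunningham. Computation-aware Gaussian processes: Model selection and linear-time inference. *NeurIPS*, 2024.

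[3] M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

[4] D. R. Burt, C. E. Rasmussen, M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 2020.

[5] J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger, A. G. Wilson. GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration. *NeurIPS*, 2018.

[6] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham, J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. *ICML*, 2022.

[7] A. Artemev, D. R. Burt, M. van der Wilk. Tighter bounds on the log marginal likelihood of Gaussian process regression using conjugate gradients. *ICML*, 2021.

[8] M. Filippone, R. Engler. Enabling scalable stochastic gradient-based inference for Gaussian processes by employing the Unbiased LInear System SolvEr (ULISSE). *ICML*, 2015.

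[9] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, J. P. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.

[10] D. R. Burt, A. Artemev, M. van der Wilk. Barely biased learning for Gaussian process regression. arXiv:2109.09417, 2021.

[11] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.

[12] J. Quiñonero-Candela, C. E. Rasmussen. A unifying view of sparse approximate Gaussian process regression. *JMLR*, 2005.

[13] M. Kanagawa, P. Hennig, D. Sejdinovic, B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

[14] N. Shoham, H. Avron. Unbiased stochastic optimization for Gaussian processes on finite dimensional RKHS. arXiv:2508.20588, 2025.

[15] S. Bartels et al. Adaptive Cholesky Gaussian processes. *AISTATS*, 2023.

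[16] F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 2021.

[17] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[18] A. Backurs, P. Indyk, C. Musco, T. Wagner. Faster kernel matrix algebra via density estimation. *ICML*, 2021.

[19] C. Musco, C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.

[20] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[21] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[22] M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM*, 2007.

[23] N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[24] M. Fernández, D. P. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

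[25] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 2015.

[26] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

---

# Supplementary Material

Section S1 proves the upper bounds, and Section S2 proves the lower bounds.

## S1 Upper Bounds

### S1.1 Properties of Pivoting

**Lemma S1** (Residual Norm and Trace). *Let $A^{(j)}$ be the result of pivoting $A\succeq0$ a total of $j$ times. For positive integers $q,r,g$:*

*(a) $\mathbb E\|A^{(q\lceil\log_2q\rceil)}\|\le2\operatorname{tr}A/q$.*

*(b) For $P=4gr\lceil\log_24r\rceil$, we have $\mathbb E\operatorname{tr}A^{(P)}\le2^{-g}\operatorname{tr}A+2T_A(r)$.*

*Proof.* Assume $t=\operatorname{tr}A>0$. Pivoting $R$ at $i$ gives $R'=R^{1/2}\Pi R^{1/2}$, where $\Pi$ projects onto the orthogonal complement of $R^{1/2}e_i$. For an integer $p\ge1$, Jensen's inequality in an eigenbasis of $\Pi R\Pi$ gives
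$$\operatorname{tr}R'^p=\operatorname{tr}(\Pi R\Pi)^p\le\operatorname{tr}(\Pi R^p\Pi)=\operatorname{tr}R^p-(R^{p+1})_{ii}/R_{ii}.$$
If $\operatorname{tr}R\le t$, averaging over $i$ yields
$$\mathbb E\operatorname{tr}R'^p\le\operatorname{tr}R^p-\operatorname{tr}R^{p+1}/t.$$
Sum this over $q$ consecutive pivots. Since the residuals decrease in the semidefinite order,
$$\mathbb E\operatorname{tr}(A^{(pq)})^{p+1}\le(t/q)\,\mathbb E\operatorname{tr}(A^{((p-1)q)})^p.$$
By induction, the left side is at most $q(t/q)^{p+1}$. Hence $\mathbb E\|A^{(pq)}\|\le q^{1/(p+1)}t/q$, which also holds for $p=0$. Taking $p=\lceil\log_2q\rceil$ proves (a).

Any $0\preceq R\preceq A$ satisfies $\operatorname{tr}R\le r\|R\|+T_A(r)$. By (a) with $q=4r$, a block of $4r\lceil\log_24r\rceil$ pivots takes a residual of trace $t'$ to one of expected trace at most $t'/2+T_A(r)$. Iterating $g$ times proves (b). ∎

We record two consequences. First, the output $(R,q)$ of Deflate satisfies
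$$\operatorname{tr}R\le\theta(q),\qquad w(q)\theta(q)\le\eta^2,\qquad\mathbb E\big[\|R\|\ \big|\ \text{history up to the end of the while loop}\big]\le2w(q).\tag{S1}$$
Second, suppose its input $A$, which may be random, satisfies
$$\mathbb E\,T_A(r)\le\gamma\theta(r),\qquad\mathbb E\operatorname{tr}A\le2^g\gamma\theta(1).\tag{S2}$$
Then the while loop ends within $P=4gr\lceil\log_24r\rceil$ pivots with probability at least $1-3\gamma$. Indeed, after $P$ pivots the counter is at least $r$, while $\mathbb E\operatorname{tr}A^{(P)}\le3\gamma\theta(r)$. Markov's inequality applies because $\theta$ is nondecreasing.

### S1.2 Estimation of Quadratic Forms

*Proof of Proposition 2.* Let $M_\ell$ be the matrix entering level $\ell=0,\dots,\Lambda$. For $\ell<\Lambda$, let $(R_\ell,q_\ell)$ be the output of Deflate at that level. Put $w_\ell=w(q_\ell)$ and $a_\ell=\mathbf 1^\top M_\ell\mathbf 1\ge0$. By (2), $a_0=x^\top Rx$. Telescoping gives
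$$\hat a-a_0=\sum_{\ell<\Lambda}\Delta_\ell,\qquad\Delta_\ell=\operatorname{off}(M_{\ell+1})-\operatorname{off}(R_\ell).$$
Let $\xi_i=1$ if index $i$ is kept at level $\ell$, and $\xi_i=-1$ otherwise. Then
$$\Delta_\ell=2\sum_i\xi_i\sum_{j\ne i}(R_\ell)_{ij}+\sum_{i\ne j}\xi_i\xi_j(R_\ell)_{ij}.$$
Thus the $\Delta_\ell$ are martingale differences, and $\hat a$ is unbiased. By orthogonality of the monomials in $\xi$,
$$\mathbb E_\xi\Delta_\ell^2\le8\|R_\ell\mathbf 1\|^2+8\|R_\ell\|_F^2\le8\|R_\ell\|\big(a_\ell+\theta(q_\ell)\big).$$
By (S1), $\mathbb E\Delta_\ell^2\le16(\mathbb E[w_\ell a_\ell]+\eta^2)$.

Moreover,
$$\mathbb E_\xi a_{\ell+1}=\mathbf 1^\top R_\ell\mathbf 1+\operatorname{tr}R_\ell\le a_\ell+\theta(q_\ell).$$
The counter never decreases, so $w_{\ell+1}\le w_\ell\le w(q)$. Hence $\mathbb E[w_{\ell+1}a_{\ell+1}]\le\mathbb E[w_\ell a_\ell]+\eta^2$, and so $\mathbb E[w_\ell a_\ell]\le w(q)a_0+\ell\eta^2$. Summing over $\ell<\Lambda$ proves the variance bound. ∎

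**Lemma S2** (Cost of a Quadratic Form). *Let $0\preceq R\preceq K$, let $\tau$ be an envelope of $K$, and use the parameters of any round of Algorithm 1. Suppose $\|x\|^2/n\le4\chi^2/\gamma$, and that an integer $m$ with $q\le m=\tilde O(n)$ satisfies*
$$(\|x\|^2/n)\,\tau(m)\le\gamma\theta(m).$$
*Then with probability at least $1-5\gamma\Lambda$,* QuadForm$(R,x,q)$ *meets the evaluation and operation bounds of Theorem 1 for this $m$, provided an entry of $R$ costs one evaluation and $\tilde O(m)$ operations.*

*Proof.* Let $S_\ell$ be the index set of $M_\ell$. Each index belongs to it with probability $2^{-\ell}$, and $M_\ell\preceq4^\ell M_0[S_\ell,S_\ell]$.

Write $M_0$ as its best rank-$r$ approximation plus a remainder $N\succeq0$. Then $T_{M_\ell}(r)\le4^\ell\operatorname{tr}N[S_\ell,S_\ell]$. Together with (2), this gives
$$\mathbb E\,T_{M_\ell}(r)\le2^\ell\frac{\|x\|^2}n\tau(r),\qquad\mathbb E\operatorname{tr}M_\ell\le2^\ell\frac{\|x\|^2}n\operatorname{tr}K.$$
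Take $r_\ell=2^\ell m$. Then $2^\ell\tau(r_\ell)\le2^{\ell/2}\tau(m)$ and $\theta(r_\ell)\ge2^{\ell/2}\theta(m)$. So (S2) holds with $r=r_\ell$ and some $g=\tilde O(1)$, since $\theta(1)\ge\eta^2/(2^J\varepsilon)$.

Except with probability $3\gamma\Lambda$, the counter and the total number of pivots through level $\ell$ are therefore $\tilde O(r_\ell)$ for every $\ell$. Except with probability $\gamma(\Lambda+1)$, we also have $|S_\ell|\le2^{1-\ell}n/\gamma$ for every $\ell\le\Lambda$. Each level then reads $\tilde O(|S_\ell|r_\ell)=\tilde O(nm)$ entries, and the final matrix has $\tilde O(1)$ entries.

An entry costs $\tilde O(m)$ operations, plus a number proportional to the pivots taken so far. Level $\ell$ takes at most $\min\{|S_\ell|,\tilde O(r_\ell)\}=\tilde O(\sqrt{nm})$ pivots. This gives $\tilde O((nm)^{3/2})$ operations.

If $r^{3/2}\tau(r)$ is nonincreasing, take $r_\ell=\lceil2^{\ell/2}m\rceil$ instead. Then $2^\ell\tau(r_\ell)\le2^{\ell/4}\tau(m)$ and $\theta(r_\ell)\ge2^{\ell/4}\theta(m)$, so (S2) holds again. Each level now costs $\tilde O(|S_\ell|r_\ell^2)=\tilde O(nm^2)$ operations. ∎

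### S1.3 One Run of Algorithm 1

**Lemma S3** (Accuracy and Cost of One Run). *On every input, Algorithm 1 returns a value within $\varepsilon$ of $L$ with probability at least $15/16$. If $m\le n$ satisfies (4), then with probability at least $15/16$ it both does so and meets the cost bounds of Theorem 1.*

*Proof.* **Accuracy.** In any round, put $a=u^\top Ru$. By (S1), Proposition 2, and the inequalities of Markov and Chebyshev,
$$\|R\|\le w(q)/\gamma,\qquad|\hat a-a|\le\frac\varepsilon4\sqrt{1+a/\bar a}\tag{S3}$$
hold except with probability $2\gamma+256\Lambda^2\gamma^4\le3\gamma$. Assume (S3) holds in every executed round.

In the last executed round, $a\le2\bar a$. If $\hat a\le\bar a$, this follows from $a/\bar a\le1+\frac14\sqrt{1+a/\bar a}$, where we used $\varepsilon\le\bar a$. Otherwise the round is $i=J$, and $a\le\|y\|^2\operatorname{tr}K\le\bar a$. Consequently,
$$|\hat a-a|\le\varepsilon/2,\qquad\|Ru\|^2\le\|R\|a\le2\eta^2/\gamma,\qquad\|R\|_F^2\le\|R\|\operatorname{tr}R\le\eta^2/\gamma .$$
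Given $R$ and $q$, the estimate $\hat b$ has mean $\operatorname{tr}(B^{-1}R)\le\operatorname{tr}R$. By the law of total variance, its variance is at most
$$2\|R\|_F^2+16\Lambda^2\big(w(q)\operatorname{tr}R+\eta^2\big)\le2\eta^2/\gamma+32\Lambda^2\eta^2 .$$
So $\hat b$ is within $\varepsilon/4$ of its mean except with probability $\gamma$. By Proposition 1, the total error is at most $\varepsilon/4+\varepsilon/8+\gamma^3\varepsilon^2\le\varepsilon$.

**Stopping.** Condition (4) implies $\lambda\le\varepsilon\le1$. Consider the first round with $\bar a\ge16\varepsilon^2/\lambda$, if it is reached. In that round, (S3) gives $\|R\|\le\gamma^3\varepsilon^2/\bar a\le\lambda$.

Split $v=v_1+v_2$ with $v_1=\lambda(K+\lambda I)^{-1}v$. Since $R\preceq K$ and $R\preceq\lambda I$,
$$v^\top Rv\le2v_1^\top Kv_1+2\lambda\|v_2\|^2=2\lambda h(\lambda).$$
From $u=v+B^{-1}Rv$ we obtain $\|R^{1/2}u\|\le(1+\|R\|)\|R^{1/2}v\|$. Hence
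$$a\le8\lambda h(\lambda)\le8\varepsilon^2/\lambda\le\bar a/2.$$
By (S3), $\hat a\le\bar a$, and the loop stops. Every executed round therefore has $\bar a\le32\varepsilon^2/\lambda$.

**Cost.** This bound on $\bar a$, together with $\varepsilon\ge\lambda\sqrt m$, gives
$$\theta(m)\ge\gamma^4\lambda m/32=\gamma^4\chi^2\tau(m)/32.$$
The function $r\tau(r)/\theta(r)$ is nonincreasing. With $m'=\lceil128\gamma^{-6}\rceil m=\tilde O(m)$, it follows that
$$(4\chi^2/\gamma)\,\tau(r)\le\gamma\theta(r)\qquad\text{for all }r\ge m'.$$
By (S2), Deflate$(K,1)$ takes $\tilde O(m)$ pivots and returns $q=\tilde O(m)$, except with probability $3\gamma$. This call and all computations with $B$ then cost $\tilde O(nm)$ evaluations and $\tilde O(nm^2)$ operations.

In every round, (S3) gives $\|R\|\le1$, so $\|u\|^2\le4\|v\|^2\le4n\chi^2$. Also, $\|z\|^2\le n/\gamma$ except with probability $\gamma$. Lemma S2 thus applies to every call of QuadForm, with $\max\{m',q\}$ in place of $m$.

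Each of the at most $J+1$ rounds, and the final step, fails with probability at most $11\gamma\Lambda$. The total is at most $11/200<1/16$. ∎

### S1.4 Removing the Failure Probability and the Bias

**Lemma S4** (Debiasing, after [21]). *Let $H=\lceil2\log_2n\rceil$. Suppose a number $G$ can be computed with $O(n^2)$ evaluations and $O(n^3)$ operations. Suppose that for $0\le j<H$ it has an estimator $G_j$ with mean squared error at most $4^{-j}\varepsilon_0^2$ and expected cost at most $4^jN$, in either cost measure. Then it has an unbiased estimator with variance at most $(1+10H)\varepsilon_0^2$ and expected cost $O(H(N+1))$.*

*Proof.* Set $G_H=G$. Using independent copies $G_j'$ and independent $I_j\sim\operatorname{Bernoulli}(4^{-j})$, return
$$G_0+\sum_{j=1}^H4^jI_j(G_j-G'_{j-1}),$$
computing a term only if $I_j=1$. The means telescope to $G$. The terms are independent. Term $j$ has variance at most $4^j\cdot2(4^{-j}+4^{1-j})\varepsilon_0^2=10\varepsilon_0^2$. Its expected cost is $O(N+1)$, since $4^{-H}n^3\le1$. ∎

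*Proof of Theorem 1.* **Amplification.** Start $O(\log(1/\delta))$ independent runs of Algorithm 1. Give each the same evaluation budget and the same operation budget, both initially $1$, and pause a run when it would exceed either. When no run can continue and fewer than three quarters have finished, double the budget on which more runs are paused. Once three quarters have finished, return the median of their outputs.

By Lemma S3 and Hoeffding's inequality, with probability at least $1-\delta$, fewer than one eighth of the runs would be inaccurate or exceed the cost bounds if completed. The median is then accurate. A budget is doubled only when more than one eighth of the runs exceed it, so neither budget grows beyond twice its bound.

If the total cost reaches $n^2$ evaluations or $n^3$ operations, compute $L$ exactly instead. This covers $m>n$. On the event above, it can happen only if $n=\tilde O(m)$, so it preserves the cost bounds.

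**Mean squared error.** The value $L+\frac n2\log2\pi$ lies in $[-D,0]$, where $D=1+\|y\|^2+\operatorname{tr}K$. Clip the output accordingly, and take $\delta=\min\{n^{-3},\varepsilon^2/D^2\}$. The result has mean squared error at most $2\varepsilon^2$ on every input. It meets the cost bounds in expectation.

**Bias.** The function $\lambda h(\lambda)$ is nondecreasing. Replacing $m$ by $tm$, for an integer $t\ge1$, multiplies $\lambda$ by at most $t^{-3/2}$. It therefore multiplies $\lambda^2(m+h(\lambda))$ by at most $t^{-3/2}$. So for $x\ge1$, condition (4) holds at tolerance $\varepsilon/x$ with $\lceil x^{4/3}\rceil m$ in place of $m$. If $r^{3/2}\tau(r)$ is nonincreasing, the factor is $t^{-5/2}$, and $\lceil x\rceil m$ suffices.

All the cost bounds thus grow by $O(x^2)$. Lemma S4 with $\varepsilon_0=\varepsilon/\sqrt{1+10H}$ completes the proof. ∎

### S1.5 Spectral Cost Bounds and Gradients

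*Proof of Corollary 1.* If $m_i=n$, the claim follows from the cost cap in Section S1.4. Assume $m_i<n$.

(a) Put $\lambda_\circ=\tau(m_1)/m_1$ and $h_\circ=h(\lambda_\circ)$, so that $\lambda_\circ^2m_1\le\varepsilon^2$. Take $m=tm_1$ with $t=\lceil\chi^2(1+h_\circ/m_1)\rceil$. Then $\lambda\le\chi^2\lambda_\circ t^{-3/2}\le\lambda_\circ$, and monotonicity of $\lambda h(\lambda)$ gives
$$\lambda^2(m+h(\lambda))\le\frac{\chi^2}t\lambda_\circ^2(m_1+h_\circ)\le\varepsilon^2 .$$
So (4) holds. Since $\operatorname{Cov}v\preceq\kappa I$, we have $\mathbb E\chi^2\le1+\kappa$ and
$$\mathbb Eh_\circ\le\kappa\operatorname{tr}\big(K(K+\lambda_\circ I)^{-1}\big)\le\kappa\big(m_1+T_K(m_1)/\lambda_\circ\big)\le2\kappa m_1.$$
A nonnegative Gaussian quadratic form has $L^p$ norm at most a constant $C_p$ times its mean. Hence every fixed moment of $t$ is bounded. Hölder's inequality handles the hidden powers of $\log(2+\|y\|)$.

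(b) Here $\chi^2\le1+\kappa$ and $h\le\kappa n$. For $m=tm_2$ with $t=\lceil2(1+\kappa)\rceil$,
$$\lambda^2(m+h(\lambda))\le(1+\kappa)^2t^{-3}(t+\kappa)\varepsilon^2\le\varepsilon^2 .\qquad∎$$

*Proof of Corollary 2.* Let $L(t)$ be the log evidence under the covariance $\hat K+t(K'+\varsigma I)$. We seek $L'(0)$. Simultaneous diagonalization gives
$$L(t)=\text{const}-\frac12\sum_i\Big(\frac{x_i^2}{1+t\rho_i}+\log(1+t\rho_i)\Big),\qquad|\rho_i|\le1,\quad\sum_ix_i^2\le\|y\|^2.$$
The Taylor coefficients of positive order are at most $D=\|y\|^2+n$ in absolute value. On $[-\frac12,\frac12]$, the Taylor polynomial of degree $2p$ therefore has error at most $D4^{-p}$.

The central difference formula on the nodes $j/(2p)$, for $1\le|j|\le p$, has weights
$$(-1)^{j+1}\frac{2p}{j}\,\frac{(p!)^2}{(p-j)!\,(p+j)!}.$$
It gives the exact derivative at $0$ for polynomials of degree at most $2p$. Its weights have absolute sum at most $4p^2$.

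Apply the formula to estimates from Theorem 1 with tolerance $\varepsilon'/(8p^2)$, choosing $p=O(\log(D/\varepsilon'))$ so that $D4^{-p}\le\varepsilon'/(8p^2)$. The resulting estimate of $L'(0)$ has root mean squared error at most $\varepsilon'$.

At each node, the normalized kernel matrix $(K+tK')/(1+t\varsigma)$ lies between $0$ and $3K$, and the label assumptions hold with $2\kappa$. Replacing $\tau$ by $3\tau$ and $\varepsilon$ by $\varepsilon/x$ multiplies $m_1$ and $m_2$ by at most $\lceil3x\rceil$. All costs thus grow by $O(x^2)$, and Lemma S4 applies. ∎

## S2 Lower Bounds

Throughout this section, $C\ge8$ is a large absolute constant, and $c_1>0$ denotes absolute constants independent of $C$.

### S2.1 The Hard Instances

In cases (a), (b) and (c) of Theorem 2, set respectively $i=1,2,3$ and
$$r=\Big\lfloor\frac{m_i-1}{C^2}\Big\rfloor,\qquad\omega=\frac{C\varepsilon}{\sqrt r},\quad\frac{C\varepsilon}{\sqrt n},\quad\frac{C\varepsilon}{n},\qquad\alpha=\frac{\omega r}n .$$
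Then $r\le n/64$. Choose $m_0$ large enough that $r\ge C^2$, so that $\omega\le1$.

Give each point $j$ an independent uniform class $\pi(j)\in\{1,\dots,r\}$ and an independent sign $s_j$. Set
$$K_{jl}=\alpha s_js_l\,\mathbf 1\{\pi(j)=\pi(l)\}.$$
The signs are uniform in cases (a) and (c). In case (b), $\Pr(s_j=1)=3/4$.

This matrix is positive semidefinite, with rank at most $r$ and trace $\omega r$. By (3), $\omega r\le\tau(m_i-1)\le\tau(r)$. Since $\tau$ is nonincreasing, $T_K\le\tau$.

If class $g$ has $n_g$ points, the Sherman–Morrison formula gives
$$L=L_0(\pi,y)+\frac12\sum_g\rho_g\Big(\sum_{\pi(j)=g}s_jy_j\Big)^2,\qquad\rho_g=\frac\alpha{1+\alpha n_g},\tag{S4}$$
where $L_0$ does not depend on the signs.

Call a point *matched* if it has appeared in an off-diagonal evaluation that returned a nonzero value.

**Lemma S5** (Few Points Are Matched). *If $y$ is independent of the classes and signs, then after $N$ adaptive evaluations the expected number of matched points is at most $8N/r$.*

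*Proof.* Condition on $y$, the signs and the algorithm's randomness. Declare a point *exposed*, and disclose its class, once it is matched or has appeared in at least $r/2$ off-diagonal evaluations. Given the history, the undisclosed classes are uniform subject to the inequalities recorded by the zero answers.

An unexposed point has fewer than $r/2$ such constraints. Given all other classes, its class is therefore uniform on at least $r/2$ values. So an evaluation involving an unexposed point gives a match with probability at most $2/r$.

Matches thus expose at most $4N/r$ points in expectation. The counting rule exposes at most $4N/r$ more. Every matched point is exposed. ∎

### S2.2 Proof of Theorem 2

**A reference experiment.** In cases (a) and (c), first draw $y\sim\mathcal N(0,I)$ independently of $K$. In case (b), set $y=\mathbf 1$. If the algorithm requests more than $N=\lfloor nr/10^4\rfloor$ evaluations, stop it with output $0$. Denote the output by $\hat L$.

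Let $\mathcal F$ consist of $y$, all classes, the algorithm's randomness, the set of matched points and their signs. Given the classes, the algorithm inspects a sign only when that point becomes matched. Hence $\hat L$ is determined by $\mathcal F$. Given $\mathcal F$, the unmatched signs are independent with their original law.

Call a class *large* if $n_g>80n/r$. Every other class has $\rho_g\ge\alpha/81$. The class of a given point has expected size at most $2n/r$, so it is large with probability at most $1/40$.

Let $\mathcal G$ be the event, determined by $\mathcal F$, that

- at most $n/64$ points are matched,
- at most $n/8$ points lie in large classes, and
- at most $n/8$ points have $|y_j|<1/100$.

By Lemma S5 and Markov's inequality, these conditions fail with probability at most $0.06$, $0.2$ and $0.08$. So $\Pr(\mathcal G)\ge1/2$. We now work on $\mathcal G$.

**Remaining variance in case (a).** At least $n/2$ points are unmatched, lie outside large classes, and have $|y_j|\ge1/100$. By convexity and $r\le n/64$, they form at least $n^2/(16r)$ pairs within classes. For each such pair, the monomial $s_js_l$ has a coefficient of absolute value at least $c_1\alpha$ in (S4). By orthogonality,
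$$\operatorname{Var}(L\mid\mathcal F)\ge c_1\alpha^2n^2/r=c_1C^2\varepsilon^2 .$$

**Remaining variance in case (b).** Call a class *good* if $n/(8r)\le n_g\le80n/r$ and at most $n_g/8$ of its points are matched. Each of these three requirements excludes at most $n/8$ points. Good classes therefore contain at least $n/2$ unmatched points, and each has $n_g\ge8$.

Expand (S4) as a multilinear polynomial in the centered unmatched signs $s_j-\frac12$. For $j$ in a good class, the linear coefficient is
$$\rho_g\sum_{l\ne j,\ \pi(l)=g}\mathbb E[s_l\mid\mathcal F]\ \ge\ \rho_g\Big(\frac{7n_g/8-1}2-\frac{n_g}8\Big)\ \ge\ \frac{\rho_gn_g}4\ \ge\ c_1\omega .$$
Hence $\operatorname{Var}(L\mid\mathcal F)\ge c_1n\omega^2=c_1C^2\varepsilon^2$.

**From variance to error.** We use hypercontractivity [26, Ch. 9–10]: a polynomial $P$ of degree at most two in independent signs, each taking both values with probability at least $1/4$, satisfies $\mathbb EP^4\le C_1(\mathbb EP^2)^2$ for an absolute constant $C_1$.

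Apply this to $P=L-\hat L$, conditionally on $\mathcal F$. By the Paley–Zygmund inequality, $P^2\ge\frac12\operatorname{Var}(L\mid\mathcal F)$ with conditional probability at least $1/(4C_1)$. For $C$ large, it follows in cases (a) and (b) that with probability at least $1/(8C_1)$, the original algorithm misses by more than $\varepsilon$ or uses more than $N$ evaluations.

**Remaining range in case (c).** In each class, choose the unmatched signs so that their terms $s_jy_j$ all have the sign of the sum over the matched points. If that sum is zero, make them all positive. The value of (S4) then exceeds its conditional mean by at least
$$\sum_g\rho_g\sum_{\substack{j<l\text{ unmatched}\\ \pi(j)=\pi(l)=g}}|y_jy_l|\ \ge\ c_1\alpha n^2/r=c_1C\varepsilon,$$
by the count of pairs from case (a).

For $C$ large, two choices of the unmatched signs thus give values of $L$ more than $2\varepsilon$ apart. Both have positive conditional probability and produce the same output. So on $\mathcal G$, an algorithm that never fails almost surely uses more than $N$ evaluations.

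**Labels from the model.** In cases (a) and (c), let $\mathbb P$ be the law of the reference experiment. Let $\mathbb Q$ be the law obtained by drawing $y\mid K\sim\mathcal N(0,\hat K)$ instead. Since $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$,
$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\le\tfrac14\mathbb E\|K\|_F^2\le\tfrac12\omega^2r\le\tfrac12C^2 .$$
For every event $\mathcal A$, the data processing inequality gives
$$\operatorname{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}-\log2.$$
The events found above therefore have probability bounded below by an absolute constant under $\mathbb Q$ as well.

In all three cases, averaging over the random matrix gives a fixed $K$ with the same lower bound on the probability. Since $N=\Omega(nm_i)$, the theorem follows. ∎
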